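# Every Prior on an Interval with End Masses above 1/e Is Least Favorable for an Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Kullback Leibler loss, the least favorable priors of the familiar one-parameter exponential families on compact intervals have finite support. We ask how much of this structure is forced by the exponential form of the model. We prove that every prior on a compact interval with mass greater than $1/e$ at each end point is, at any prescribed sample size, the unique least favorable prior of some steep exponential family whose natural parameter space is that interval. The constant $1/e$ is sharp. For suitable priors, one more observation turns the support from the whole interval into a countable set. We also treat polytopes of any dimension lying in the interior of the natural parameter space. Here we realize every prior which has mass greater than $1/e$ at each of two opposite vertices and is otherwise carried by an algebraic subset of the polytope, provided that this subset avoids the two vertices and has an equation with positive definite leading form. In particular, a least favorable prior on a square may charge a Cantor set. The families depend on the prior and on the sample size.

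## 1 Introduction

A statistician who has to commit to one distribution $P$, while the data follow an unknown member of a family $\{P_\theta:\theta\in\Theta\}$, may measure the risk by the Kullback Leibler distance $\mathbb K(P_\theta,P)$. Under a prior $\varphi$ the best choice is the mixture $P_\varphi$. Its Bayes risk is Lindley's information rate [Lin56],

$$\mathcal I(\varphi)=\int_\Theta\kappa(\theta)\,\varphi(d\theta),\qquad \kappa(\theta):=\mathbb K(P_\theta,P_\varphi).$$

The maximum $\mathcal C$ of $\mathcal I$ is the capacity, and the maximizing priors are called optimal or least favorable. For compact, dominated and uniformly integrable experiments, J. Krob and H.R. Scholl [KS97] proved that optimal priors exist and that $\mathcal C$ is the minimax risk. They also showed that an optimal prior satisfies $\kappa\le\mathcal C$, with equality $\varphi$-almost everywhere. Their examples suggest two structural rules: the distance function $\kappa$ has isolated maxima, and these become more numerous as the sample size grows.

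The first rule has a long history. Finite support was proved for a bounded normal mean by J.G. Smith [Smi71]; for statistical models see [BBM89] and [Zha94], and for the binomial family [FBZ26]. In several dimensions, rotational symmetry produces optimal priors on circles [SB95], and the general theorems for Gaussian models say that the support is a thin set, see [CHK05] and [DGPS19]. Mattingly et al. [MTAM18] argue from the analyticity of $\kappa$ that optimal priors are discrete, and they name an exact continuous symmetry as the exception.

We approach the structure of optimal priors from the other side: we prescribe the prior and look for an exponential family. We will see that, once two atoms of mass greater than $1/e$ are placed at opposite ends of $\Theta$, very little else is restricted. If the interval $\Theta$ is allowed to be the whole natural parameter space, then the remaining mass is completely arbitrary. If $\Theta$ has to be interior to that space, then on an interval exactly the finitely supported such priors occur. On an interior polytope the remaining mass may be any measure on a suitable algebraic set, for instance a sphere inside the polytope. Thus neither rule holds for exponential families in general, and a failure of discreteness need not come from a symmetry.

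Both constructions rest on one identity. Put

$$u_0(y):=\log\int e^{\theta\cdot y}\varphi(d\theta),\qquad W(y):=|y|\exp\int_0^1u_0(sy)\,\frac{ds}{s}.$$

If the carrier of the family is a unit mass at $0$ plus a small density $\sigma$, then to first order $\kappa$ is a constant plus $\int(\theta\cdot y-u_0(y)-1)e^{\theta\cdot y}\sigma(y)\,dy$. On each ray $y=r\omega$, this kernel has an integrating factor which does not depend on $\theta$:

$$r\frac{\partial}{\partial r}\,\frac{e^{\theta\cdot y}}{W(y)}=(\theta\cdot y-u_0(y)-1)\,\frac{e^{\theta\cdot y}}{W(y)}.\tag{1}$$

If the direction $\omega$ exposes an atom of mass $a$, the boundary term at infinity is $O(r^{-1-\log a})$. This is where $1/e$ enters.

The next section treats one parameter, and the third section treats polytopes. The last section gives examples and indicates the limits of the results.

## 2 The Optimal Priors of a One-Parameter Family

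We first fix the terminology, in any dimension. We write $\hat f(\theta):=\int e^{\theta\cdot y}f(y)\,dy$. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 1:** *Let $\rho$ be a finite measure on $\mathbb R^d$, not concentrated on a hyperplane, and let $\psi(\theta):=\log\int e^{\theta\cdot y}\rho(dy)$. The* **exponential family** *with carrier $\rho$ consists of the laws $P_\theta(dy)=e^{\theta\cdot y-\psi(\theta)}\rho(dy)$, with $\theta$ in the* **natural parameter space** *$\mathcal N:=\{\psi<\infty\}$. It is* **steep** *if $|\nabla\psi|\to\infty$ at the boundary of $\mathcal N$, and* **infinitely divisible** *if its members are.*

Let $T$ denote the observation. For a prior $\varphi$ on a compact set $\Theta\subseteq\mathcal N$ and for $\theta$ interior to $\mathcal N$ we have

$$\kappa(\theta)=\theta\cdot\nabla\psi(\theta)-\psi(\theta)-\mathbb E_\theta u(T),\qquad u(y):=\log\int e^{\theta\cdot y-\psi(\theta)}\varphi(d\theta).\tag{2}$$

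**Lemma 1:** *Let $\psi$ be bounded on $\Theta$, and let $\rho$ not be concentrated on a Lebesgue null set.*

1. *If $\kappa$ attains a finite maximum over $\Theta$ at $\varphi$-almost every point, then $\varphi$ is the only optimal prior.*
2. *If the family is infinitely divisible, then $\psi/n$ defines an exponential family whose experiment with $n$ independent observations has the same $\mathcal I$ and $\kappa$.*

**Proof:** For any prior $\lambda$ we have, as in [KS97],

$$\mathcal I(\lambda)+\mathbb K(P_\lambda,P_\varphi)=\int\kappa\,d\lambda\le\mathcal I(\varphi).$$

So $\varphi$ is optimal, and $P_\lambda=P_\varphi$ for every optimal $\lambda$. The Laplace transforms of $e^{-\psi}\lambda$ and $e^{-\psi}\varphi$ are then entire functions which agree on a set of positive Lebesgue measure. Hence $\lambda=\varphi$. The second statement holds because the sum of the observations is sufficient and has the law $P_\theta$. ■

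Dividing $\psi$ by $n$ affects neither $\mathcal N$ nor steepness. So it is enough to construct infinitely divisible families for the sample size one.

For the rest of this section let $\Theta=[-1,1]$, and fix a prior with $a:=\min\varphi(\{\pm1\})>1/e$. Put $\delta:=(1+\log a)/2$, so that $0<\delta<0.16$ and

$$0\le|y|-u_0(y)\le\min(2|y|,\,1-2\delta).\tag{3}$$

With $I_j:=[j,j+1]$ let

$$\mathcal Z:=\{\zeta\in L^2(\mathbb R):\ \|\zeta\|_{L^2(I_j)}\le\delta/(1+|j|)\text{ for all }j\in\mathbb Z\}.$$

This set is convex, and it is compact and metrizable in the weak topology. For $\zeta\in\mathcal Z$ and $0<\varepsilon\le1$ define

$$k(y):=\varepsilon\exp\Big(-\int_0^y\Big(\frac{u_0(s)}s+\zeta(s)\Big)ds\Big),\qquad \psi(\theta):=\int\big(e^{\theta y}-1-\theta y1_{|y|\le1}\big)\frac{k(y)}{y^2}\,dy.$$

Thus $k(y)/y^2$ is a Lévy density. Let $\psi_0$ be the part of the last integral over $|y|\le1$, and put

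$$q(y):=\frac{e^{|y|}k(y)}{\varepsilon(1+|y|)^2}.$$

In the next two lemmas the constants do not depend on $\zeta$ or $\varepsilon$.

**Lemma 2:**

1. *$q(y)\le C(1+|y|)^{-1-\delta}$, $\ q*q\le Cq$, and $q(y')\le Cq(y)(1+|y-y'|)^3$.*
2. *$\psi$ defines a steep, infinitely divisible family with an absolutely continuous carrier and $\mathcal N=[-1,1]$. On $\mathcal N$ the function $\psi$ is continuous and $|\psi|\le C\varepsilon$.*
3. *$\psi_0$ is entire, and $|\psi_0'(\theta)|\le C\varepsilon$ for $|\mathrm{Re}\,\theta|\le3$.*
4. *$u$ is holomorphic on the strip $|\mathrm{Im}\,t|\le1$, where $|u'|\le C$ and $\big|u(t)-|\mathrm{Re}\,t|\big|\le C$. On the real line $|u-u_0|+|u'-u_0'|\le C\varepsilon$.*

**Proof:** Let $y,y'$ have the same sign, with $\lambda:=(1+|y'|)/(1+|y|)\ge1$. Then $|\int_y^{y'}\zeta|\le\delta\log\lambda+C$, and (3) gives

$$c\lambda^{-3}\le q(y')/q(y)\le C\lambda^{-1-\delta}.$$

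Since $q(0)=1$, this yields the first and third inequalities. In $q*q(y)$, one of the two arguments has the sign of $y$ and modulus at least $|y|/2$. This yields the second.

These bounds show that $\mathcal N=[-1,1]$, and that $\psi$ is continuous and $O(\varepsilon)$ there. As $y\to\pm\infty$, the difference $|y|-u_0(y)$ tends to $-\log\varphi(\{\pm1\})>-\log(1-1/e)>\delta$. So $e^{|y|}k(y)\to\infty$, and the family is steep. For $|y|\le1$ we have $k\ge c\varepsilon$, so the characteristic function decays exponentially and the carrier has a density.

For $|y|\le1$ the Cauchy–Schwarz inequality gives $|k(y)-\varepsilon|\le C\varepsilon|y|^{1/2}$. With $\theta=\alpha+i\beta$ we can write

$$\psi_0'(\theta)=\int_{-1}^1\frac{e^{\alpha y}-1}{y}e^{i\beta y}k\,dy+\int_{-1}^1(e^{i\beta y}-1)\frac{k-\varepsilon}{y}\,dy+i\varepsilon\int_{-1}^1\frac{\sin\beta y}{y}\,dy,$$

and each term is $O(\varepsilon)$.

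Finally, $\mathrm{Re}\int e^{\theta t-\psi(\theta)}\varphi(d\theta)\ge\cos(1)\,e^{u(\mathrm{Re}\,t)}$ for $|\mathrm{Im}\,t|\le1$. This gives the extension of $u$ and the bound on $u'$. On the real line $|u-u_0|\le\max|\psi|$, and $u',u_0'$ are the means of two laws on $[-1,1]$ whose likelihood ratio is $1+O(\varepsilon)$. Together with (3) this proves the last statement. ■

If $T$ is infinitely divisible with finite variance, Lévy measure $\nu$ and no Gaussian part, and $f$ is Lipschitz, then

$$\mathrm{Cov}(T,f(T))=\int y\,\mathbb E[f(T+y)-f(T)]\,\nu(dy).$$

See [AH19, Theorem 3.1] for bounded $f$; the general case follows by truncation. Under $P_\theta$ the Lévy density is $e^{\theta y}k(y)/y^2$. Hence (2) gives, for $|\theta|<1$,

$$\kappa'(\theta)=\theta\hat k(\theta)-\int e^{\theta y}k(y)\,\mathbb E_\theta g_y(T)\,dy,\qquad g_y(t):=\frac{u(t+y)-u(t)}y.\tag{4}$$

The next lemma is the main step. It shows that the dependence of $\mathbb E_\theta g_y(T)$ on $\theta$ can be absorbed into a small change of the integrand.

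**Lemma 3:** *For small $\varepsilon$ there is a function $N$ with $\|N/k\|_{L^2(I_j)}\le C\varepsilon/(1+|j|)$ for all $j$, such that*

$$\int e^{\theta y}k(y)\Big(\mathbb E_\theta g_y(T)-\frac{u_0(y)}y\Big)dy=\hat N(\theta)\qquad(|\theta|<1).$$

**Proof:** Put $b(y):=k(y)/(1+|y|)=\varepsilon(1+|y|)e^{-|y|}q(y)$ and $\|f\|:=\sup_j\|f/b\|_{L^2(I_j)}$. We need $\|N\|\le C\varepsilon$.

We begin with a remark on multipliers. Let $m$ be holomorphic with $|m|\le1$ on $|\mathrm{Re}\,\theta|\le2$. Then $m\hat f$ is the Laplace transform of a function of norm at most $C\|f\|$. Indeed, apply Plancherel's theorem on the lines $\mathrm{Re}\,\theta=\pm2$ to $f1_{I_i}$. Its contribution has $L^2(I_j)$-norm at most $Ce^{-2|i-j|}\|f\|_{L^2(I_i)}$. These bounds can be summed over $i$, because $b(y')\le Cb(y)e^{|y-y'|}(1+|y-y'|)^4$.

Now write $T=T_0+T_1$ with independent summands, where $T_0$ belongs to $\psi_0$. The summand $T_1$ is compound Poisson with intensity $e^{\theta x}\nu_1(x)$, where

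$$\nu_1(x):=1_{|x|>1}\,k(x)/x^2\le4\varepsilon e^{-|x|}q(x).$$

Let $\Delta_xf:=f(\cdot+x)-f$. Expanding the exponential of the generator of $T_1$ gives

$$\mathbb E_\theta g_y(T)-g_y(0)=\sum_{n\ge0}\frac1{n!}\int_{\mathbb R^n}\mathbb E_\theta G_{y,x}(T_0)\prod_{i=1}^ne^{\theta x_i}\nu_1(x_i)\,dx,\tag{5}$$

with $G_{y,x}:=\Delta_{x_1}\cdots\Delta_{x_n}g_y$ for $n\ge1$, and $G_{y,x}:=g_y-g_y(0)$ for $n=0$.

Put $s:=y+\sum x_i$ and $r:=|y|+\sum|x_i|-|s|\ge0$. We claim that

$$|G_{y,x}(t)|\le C\,2^n\,\frac{(1+|t|)(1+r)}{1+|y|}\qquad(|\mathrm{Im}\,t|\le1).\tag{6}$$

If $|y|\le1$ or $n=0$, this follows from $|u'|\le C$. Otherwise $yG_{y,x}$ is a difference of $u$ of order at least two. For $s\ge0$ we may therefore replace $u(t)$ by $u(t)-t$, whose modulus is at most $C+2\max(0,-\mathrm{Re}\,t)$. Every subsum of $y,x_1,\dots,x_n$ is at least $-r/2$, so (6) follows. For $s<0$ use $u(t)+t$.

We apply Fourier inversion to $G_{y,x}(t)/\cosh t$ and shift the contour to $\mathrm{Im}\,t=\pm1$. This gives

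$$G_{y,x}(t)=\cosh t\int\tilde G_{y,x}(\eta)e^{i\eta t}d\eta,\qquad|\tilde G_{y,x}(\eta)|\le C\,2^ne^{-|\eta|}\frac{1+r}{1+|y|}.$$

Hence $\mathbb E_\theta G_{y,x}(T_0)=\int\tilde G_{y,x}(\eta)m_\eta(\theta)\,d\eta$, where

$$m_\eta(\theta):=\tfrac12\sum_\pm\exp\big(\psi_0(\theta\pm1+i\eta)-\psi_0(\theta)\big).$$

By lemma 2, $|m_\eta-1|\le C\varepsilon e^{|\eta|/2}$ on $|\mathrm{Re}\,\theta|\le2$ when $\varepsilon$ is small. Define

$$f_{n,\eta}(s):=\frac1{n!}\int\tilde G_{y,x}(\eta)\,k(y)\prod_i\nu_1(x_i)\,dx,\qquad y=s-\sum x_i.$$

The exponential factors in $k(y)\prod\nu_1(x_i)$ combine to $e^{-|s|-r}$, and $1+|y|\le(1+|s|)(1+r)$. Since $(1+r)^2e^{-r}$ is bounded and $q*q\le Cq$, we obtain

$$|f_{n,\eta}|\le C(C\varepsilon)^ne^{-|\eta|}\,b.$$

Moreover $\int f_{0,\eta}\,d\eta=0$, because $g_y-g_y(0)$ vanishes at $0$. So the integral of (5) against $e^{\theta y}k(y)\,dy$ equals

$$\int\Big((m_\eta-1)\hat f_{0,\eta}+m_\eta\sum_{n\ge1}\hat f_{n,\eta}\Big)d\eta.$$

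By the remark on multipliers, this is the Laplace transform of a function of norm at most $C\varepsilon\int e^{-|\eta|/2}d\eta$. The remaining term $k(y)(g_y(0)-u_0(y)/y)$ is bounded by $C\varepsilon b(y)$, by the last statement of lemma 2. ■

We can now prove the main result of this section.

**Theorem 1: Realization on an Interval**
*Let $\varphi$ be any prior on $[-1,1]$ with $\varphi(\{-1\})>1/e$ and $\varphi(\{1\})>1/e$, and let $n\in\mathbb N$.*

1. *There is a steep, infinitely divisible exponential family with $\mathcal N=[-1,1]$ for which $\varphi$ is the only optimal prior on $\mathcal N$ at sample size $n$. Its distance function $\kappa$ is constant.*
2. *The bound is sharp. A prior on $\{-1,1\}$ with one mass at most $1/e$ is not optimal for any experiment with $P_{-1}\ne P_1$.*

**Proof:** For small $\varepsilon$, lemma 3 shows that $\zeta\mapsto N/k$ maps $\mathcal Z$ into itself. We check that this map is weakly continuous.

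Let $\zeta_j\to\zeta$ weakly. Then $k_j\to k$ pointwise, with the common majorant $Ce^{-|y|}(1+|y|)^{1-\delta}$. So $\psi_j\to\psi$ on $|\mathrm{Re}\,\theta|\le1$, the laws $P_\theta$ converge weakly, and $u_j\to u$ locally uniformly. Since $|g_y|\le1$ on $\mathbb R$, we get $\hat N_j(\theta)\to\hat N(\theta)$ for $|\theta|<1$. On the other hand $e^{\theta y}k_j\to e^{\theta y}k$ in $L^2$. Hence any weak limit point $\zeta'$ of $N_j/k_j$ satisfies $\widehat{\zeta'k}=\hat N$, that is $\zeta'=N/k$.

By the Schauder–Tychonoff theorem there is a $\zeta$ with $N=\zeta k$. An integration by parts gives $\theta\hat k(\theta)=\int e^{\theta y}(u_0(y)/y+\zeta(y))k(y)\,dy$. So (4) becomes

$$\kappa'=\widehat{\zeta k}-\hat N=0\qquad\text{on }(-1,1).$$

The densities $dP_\theta/dP_\varphi=e^{\theta y-\psi(\theta)-u(y)}$ are uniformly bounded and continuous in $\theta$. Thus $\kappa$ is continuous on $[-1,1]$, and hence constant there. Lemma 1 proves the first statement.

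The second statement is known for discrete channels ([Maj88], [SF04]); here is a direct proof. A point mass is not optimal, so let $0<a=\varphi(\{1\})\le1/e$. Put $x:=dP_1/dP_\varphi\in[0,1/a]$ and $x':=(1-ax)/(1-a)$. Then $\kappa(1)-\kappa(-1)=\int g(x)\,dP_\varphi$, where

$$g(x):=x\log x-x'\log x'-\frac{x-1}{1-a}.$$

We have $g(1)=g'(1)=0<g''(1)$, the function $g''$ is strictly decreasing, and $g(1/a)=(\log(1/a)-1)/a\ge0$. So $g\ge0$, with $g>0$ on $[0,1)$. Since $x<1$ with positive probability, $\kappa(1)-\kappa(-1)>0$. This difference is the derivative of $\mathcal I$ with respect to $a$, so $\varphi$ is not optimal. ■

At every sample size these families have bounded densities with respect to $(P_{-1}+P_1)/2$, which are continuous in $\theta$. They are therefore compact, dominated and uniformly integrable experiments in the sense of [KS97]. We can use this to follow the optimal prior when observations are added.

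**Theorem 2: Collapse of the Support**
*In part 1 of theorem 1, assume also that $\varphi(\{1\})>e^{-1/2}$ and that $\varphi([1-x,1))=O(x^2)$ as $x\downarrow0$. Then at every sample size $n'>n$, any optimal prior of the constructed family has only finitely many support points in each compact subset of $(-1,1)$.*

**Proof:** The sample size $n'$ corresponds to $t\psi$, with $t=n'/n>1$. Let $P^t_\theta$, $u_t$ and $\kappa_t$ refer to this family and an optimal prior for it. As $\kappa_t$ is analytic on $(-1,1)$ and equals the capacity almost everywhere with respect to the prior, it suffices to show that $\kappa_t$ is not constant.

Put $\theta=1-x$, $D(x):=\psi(1)-\psi(1-x)$ and $r_t(y):=u_t(y)-y$. The function $r_t$ is nonincreasing, and (2) reads

$$\kappa_t=t(D-xD')-t\psi(1)-e^{tD}\int r_t(y)e^{-xy}P_1^t(dy).\tag{7}$$

All limits below are for $x\downarrow0$. Concavity and steepness give $0<xD'\le D\to0$ and $D/x\to\infty$.

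We first use (7) for $t=1$. Here $r_1(\infty)=\log\varphi(\{1\})-\psi(1)$, and our assumption gives $r_1(y)-r_1(\infty)=O(y^{-2})$ as $y\to\infty$. Also $e^{-2y}$ is $P_1$-integrable. Hence

$$M(x):=\int(r_1(y)-r_1(\infty))e^{-xy}P_1(dy)$$

has two bounded derivatives near $0$, and $M_0:=M(0)>0$. Since $\kappa_1=\mathcal C$, equation (7) gives

$$xD'=D+M_0-e^DM,\qquad\gamma:=1-M_0=1+\log\varphi(\{1\})+\mathcal C\in(\tfrac12,1).$$

This differential equation and its derivative yield

$$xD'\sim\gamma D,\qquad x^2D''\sim\gamma(\gamma-1)D.$$

Suppose now that $\kappa_t$ is constant for some $t>1$. By (7) there is a constant $K$ such that, for every real $\mu$,

$$\Lambda_\mu(x):=\int(r_t-K+\mu)e^{-xy}\,dP_1^t=\Phi_\mu(D)+te^{(1-t)D}(M-M_0),$$

where $\Phi_\mu(D):=e^{-tD}(\mu+tM_0(e^D-1))$. Consequently

$$\Lambda_\mu''=\Phi_\mu'(D)D''+\Phi_\mu''(D)D'^2+O(D/x).$$

If $\mu>M_0$, then $\Phi_\mu'(0)=t(M_0-\mu)<0$, and so $\Lambda_\mu''\to+\infty$. This forces $r_t-K+\mu\ge0$. For otherwise this function would be negative on a right half-line, and $\Lambda_\mu''$ would be bounded above.

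Letting $\mu\downarrow M_0$ we get $r_t-K+M_0\ge0$, and thus $\Lambda_{M_0}''\ge0$. But $\Phi_{M_0}'(0)=0$ and $\Phi_{M_0}''(0)=-M_0t(t-1)$, so

$$\Lambda_{M_0}''\sim-M_0\,t(t-1)\,\gamma(2\gamma-1)\,D^2/x^2<0.$$

This is a contradiction. ■

## 3 The Optimal Priors on a Polytope

We now require $\Theta$ to be interior to $\mathcal N$, so that $\kappa$ is analytic in a neighborhood of $\Theta$. Let $\Theta\subset\mathbb R^d$, $d\ge1$, be a convex polytope with nonempty interior.

**Definition 2:** *Two vertices $v_+,v_-$ are* **opposite** *if, for some unit vector $\mathbf e$, they are the unique maximum point and the unique minimum point of $\theta\cdot\mathbf e$ on $\Theta$. A set $Z\subseteq\Theta\setminus\{v_+,v_-\}$ is* **admissible** *if it is the real zero set of a nonconstant polynomial $p$ whose leading homogeneous part is positive definite.*

We fix such data, and a prior $\varphi$ on $Z\cup\{v_+,v_-\}$ with $\varphi(\{v_\pm\})>1/e$. We will make $\kappa-\mathcal C$ divisible by $p^2$. Let $R:=1+\max_\Theta|\theta|$, let $B$ be the closed ball of radius $R-1$ about $0$, and put

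$$w(y):=e^{-R|y|}(1+|y|)^{-(d+2)/2}.$$

Let $X$ and $X_1$ be the Banach spaces of Borel functions with the norms $\sup|\sigma|/w$ and $\sup|\sigma|/((1+|y|)w)$. For $\theta\in B$ define

$$A\sigma(\theta):=\int(\theta\cdot y-u_0(y)-1)e^{\theta\cdot y}\sigma(y)\,dy.$$

Errors will be recorded in $\mathcal Y:=X\times C^1(B)$ through the map $\pi(\tau,G):=\hat\tau+p^2G$. We write $y=r\omega$ with $|\omega|=1$. For $d=1$ the sphere consists of two points, and a spherical cap is a point.

**Lemma 4:**

1. *$\int e^{R\omega\cdot y}w(y)\,dy<\infty$, $\ \int(\omega\cdot y)e^{R\omega\cdot y}w(y)\,dy=\infty$, and $w*w\le Cw$.*
2. *There is a real analytic map $E:\mathbb R^d\to\mathcal Y$ with $\pi E(y)(\theta)=e^{\theta\cdot y}$.*

**Proof:** The mean of $e^{R(\omega\cdot y-|y|)}$ over $|y|=r$ has order $r^{-(d-1)/2}$. So the two integrals behave like $\int^\infty r^{-3/2}dr$ and $\int^\infty r^{-1/2}dr$. If $|y-z|\ge|z|$, then $w(y-z)\le Cw(y)e^{R\omega\cdot z}$ with $\omega=y/|y|$. By symmetry this gives $w*w\le Cw$.

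Let $\chi:=e^{-p^2}$. The degree of $p$ is even and its leading part is definite, so $|\chi(\theta)|\le Ce^{-c|\mathrm{Im}\,\theta|^2}$ for $|\mathrm{Re}\,\theta|\le R+1$. By Fourier inversion and a shift of the contour, $\chi=\hat f$ for an entire function $f$ with $f(z)=O(e^{-(R+1)|\mathrm{Re}\,z|})$ for bounded $\mathrm{Im}\,z$. Take

$$E(y):=\big(f(\cdot-y),\ e^{\theta\cdot y}(1-\chi)/p^2\big).$$

This map extends holomorphically to $y\in\mathbb C^d$. ■

Identity (1) lets us invert $A$ approximately by integrating along rays. For $\tau\in X_1$ and $0<t\le1$ put

$$J_\tau(r\omega):=\int_r^\infty\tau(s\omega)W(s\omega)s^{d-1}ds,\qquad S_t\tau:=\frac{1_{|y|>t}\,J_\tau}{|y|^dW},\q\quad m(\tau):=\int\frac y{|y|}\,\tau W\,dy.$$

**Lemma 5:** *$S_t$ is bounded from $X_1$ to $X$. On the kernel of $m$ there are linear maps $K_t$ into $\mathcal Y$, of norm at most $Ct$, such that*

$$AS_t\tau=\mathrm{const}+\hat\tau+\pi K_t\tau.$$

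**Proof:** For $s\ge r$ we have $W(s\omega)\le W(r\omega)(s/r)e^{(R-1)(s-r)}$. Hence $|J_\tau|\le C\|\tau\|\,r^dwW$ for $r\ge1$, which proves boundedness. By (1) and an integration by parts,

$$AS_t\tau(\theta)=\hat\tau(\theta)-\int_{|y|\le t}\tau(y)e^{\theta\cdot y}dy-\int\frac{J_\tau(t\omega)}{W(t\omega)}e^{t\theta\cdot\omega}d\omega.$$

In the last two terms we replace the exponential by $\pi E$. The first is then $O(t^d)$ in $\mathcal Y$. In the second we use $E(t\omega)=E(0)+t\partial_\omega E(0)+O(t^2)$ and $W(t\omega)=t+O(t^2)$. The term $E(0)$ gives a constant. The linear term has the coefficient $m(\tau)+O(t)$, and the remainder is $O(t)$. ■

The density $S_t\tau$ is nonnegative if $J_\tau$ is. The next lemma supplies functions which add a large positive amount to $J_\tau$ while contributing only a bounded multiple of $p^2$ to $\hat\tau$. Call $G\in C^1(B)$ **$\delta$-small** if, for all $\theta\in\Theta$,

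$$|G(\theta)|\le\delta\qquad\text{and}\qquad G(\theta)\le G(v_\pm)+\delta|\theta-v_\pm|.$$

Choose a basis $\omega_1,\dots,\omega_d$ of unit vectors near $\mathbf e$, and let $\omega_0$ be the direction of $-\sum_{i\ge1}\omega_i$. Put $v_0:=v_-$ and $v_i:=v_+$ for $i\ge1$. Choose closed caps $U_i$ about $\omega_i$ so small that the following holds.

- For $\omega\in U_i$, the vertex $v_i$ is the only maximum point of $\theta\cdot\omega$ on $\Theta$.
- If $n_0,\dots,n_d$ are unit vectors in fixed small neighborhoods of $U_0,\dots,U_d$, then for every $\Lambda>0$ each $z\in\mathbb R^d$ has a representation

$$z=\sum_{i=0}^d\beta_in_i,\qquad\Lambda\le\beta_i\le C(\Lambda+|z|).\tag{8}$$

The second requirement can be met because $0$ is interior to the convex hull of the $\omega_i$. Let $V_i$ be the cap about $\omega_i$ with half the radius of $U_i$.

**Lemma 6:** *There is an $r_1$ such that for each $Y\ge r_1$ there are functions $g_i$ with $\tau_i:=p(-\partial)^2g_i\in X_1$ and $\hat\tau_i=p^2\hat g_i$, which have the following properties. The constants do not depend on $Y$.*

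1. *$\tau_i\ge0$ for $|y|\ge r_1$, and $|\tau_i|\le C$ for $|y|\le r_1$.*
2. *$\hat g_i$ is $C$-small.*
3. *As $Y\to\infty$, $|m(\tau_i)|\to\infty$ and the direction of $m(\tau_i)$ approaches $U_i$. For $\omega\in V_i$ we have $J_{\tau_i}(Y\omega)\ge c|m(\tau_i)|$.*

**Proof:** Let $h(\omega):=\max_\Theta\theta\cdot\omega$. Choose a smooth $H_i\ge h$ on the sphere, equal to $v_i\cdot\omega$ on $V_i$ and to $R$ outside $U_i$. As $Z$ is compact and avoids $v_i$, we have $H_i(\omega)\ge z\cdot\omega+c$ for all $z\in Z$. Put $\gamma_i:=1+\log\varphi(\{v_i\})>0$ and fix $0<\beta<\min\gamma_i$. Let $\xi$ be a smooth cutoff which is $0$ for $|y|\le1/2$ and $1$ for $|y|\ge1$. Define

$$g_i:=\xi e^{-\Phi},\qquad\Phi(r\omega):=rH_i(\omega)+(d+\beta)\log r+r^2/Y^2.$$

Since $\omega\cdot\nabla\Phi\ge H_i(\omega)$, the gradient $\nabla\Phi$ keeps a fixed distance from $Z$. So $p(\nabla\Phi)^2$ is comparable to $(1+|\nabla\Phi|)^{2\deg p}$. The derivatives of $\Phi$ of order at least two are $O(1/r+1/Y^2)$. Hence, for $r$ and $Y$ beyond some $r_1\ge1$,

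$$\tau_i\asymp(1+r/Y^2)^{2\deg p}\,g_i,\tag{9}$$

where $\asymp$ means that the ratio lies between positive constants. This gives the first statement.

On $\Theta$ we have $0\le\hat g_i\le\int\xi|y|^{-d-\beta}dy$. The directions outside $U_i$ contribute a uniformly Lipschitz function to $\hat g_i$. The contribution of $U_i$ is maximal at $v_i$, and it is uniformly Lipschitz near the opposite vertex. This gives the second statement.

Finally, $v_i$ is isolated in the support of $\varphi$. So $u_0(r\omega)=rv_i\cdot\omega+\gamma_i-1+O(e^{-cr})$ for $\omega\in U_i$, and there $W(r\omega)\asymp r^{\gamma_i}e^{rv_i\cdot\omega}$ for $r\ge1$. In every direction $W(r\omega)\le re^{rh(\omega)}$. By (9), the nonnegative function $J_{\tau_i}(r_1\omega)$ is at most $C$ outside $U_i$ and at most $CY^{\gamma_i-\beta}$ on $U_i$. On $V_i$ we have

$$J_{\tau_i}(r_1\omega)\ge J_{\tau_i}(Y\omega)\ge cY^{\gamma_i-\beta}.$$

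Since $m(\tau_i)=\int\omega\,J_{\tau_i}(r_1\omega)\,d\omega+O(1)$, the third statement follows. ■

We can now solve the linearized problem exactly, and with a positive density.

**Lemma 7:**

1. *There is a bounded linear map $(Q_1,Q_2,Q_3):X\to X\times\mathbb R\times C^1(B)$ with $AQ_1\tau=Q_2\tau+\hat\tau+p^2Q_3\tau$.*
2. *For every $G_*\in C^1(B)$ and $\delta>0$ there are $\sigma\in X$, $a\in\mathbb R$ and $G\in C^1(B)$ such that $\inf\sigma/w>0$, $\ A\sigma=a+p^2G$, and $G-G_*$ is $\delta$-small.*

**Proof:** Fix $Y$ so large that the vectors $m(\tau_i)$ span $\mathbb R^d$. Given $\tau\in X$, subtract a combination of the $\tau_i$, depending linearly on $\tau$, so as to obtain an element $\tau'$ of the kernel of $m$. By lemma 5,

$$AS_t\tau'=\mathrm{const}+\widehat{(1+K)\tau}+p^2G.$$

Here the constant and $G$ are bounded linear functions of $\tau$, and $K$ is an operator on $X$ of norm at most $Ct$. Fix a small $t$ and replace $\tau$ by $(1+K)^{-1}\tau$. This proves the first statement. The map $Q$ is now fixed.

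For the second statement let $\Gamma$ be the open cone over the interior of $V_1$. We make four choices in turn.

First, we choose $g_*\in C_c^\infty(\Gamma)$ such that $\hat g_*-G_*$ is $\delta/4$-small, and put $\tau_*:=p(-\partial)^2g_*$. To find $g_*$, take a nonzero $g\ge0$ in $C_c^\infty(\Gamma)$, approximate $G_*/\hat g$ in $C^1(B)$ by a polynomial $f$, and let $g_*:=f(-\partial)g$.

Second, let $g_\infty:=\xi e^{-R|y|}|y|^{-d/2}$, and fix $\eta>0$ such that $\eta\hat g_\infty$ is $\delta/4$-small. The argument for (9) gives $p(-\partial)^2g_\infty\asymp(1+|y|)w$ for large $|y|$. So there is a $\tau_b\in C_c(\mathbb R^d)$ with

$$\tau_+:=p(-\partial)^2g_\infty+\tau_b\asymp(1+|y|)w\qquad\text{everywhere}.$$

Restricting the integral in $J_{\tau_+}$ to $[r+1,r+2]$ shows that $S_t\tau_+\ge cw$ for $|y|>t$, with $c$ independent of $t$.

Third, for a small $\delta'>0$ we choose $\tau_c\in C_c(\Gamma)$ with

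$$\Big\|\int(\tau_b-\tau_c)E\,dy\Big\|_{\mathcal Y}\le\delta'.$$

This is possible by the Hahn–Banach theorem: a functional which annihilates $E$ on $\Gamma$ annihilates it everywhere, by analyticity. The function $\tau^\flat:=\tau_*-\eta\tau_c$ has compact support in $\Gamma$. Let $M:=\sup|J_{\tau^\flat}|$.

Fourth, we apply lemma 6 with a new, large $Y$. By (8) there are $\alpha_i>0$ such that

$$\tau:=\tau^\flat+\eta\tau_++\sum_i\alpha_i\tau_i$$

satisfies $m(\tau)=0$ and $\alpha_1J_{\tau_1}(Y\omega)\ge M$ on $V_1$, while the numbers $\alpha_i|m(\tau_i)|$ stay bounded as $Y\to\infty$. Thus $\alpha_i\to0$. We take $Y$ so large that $\tau^\flat$ is supported in $|y|<Y$, that $\sum\alpha_i\hat g_i$ is $\delta/4$-small, and that $\sum\alpha_i\tau_i\ge-\eta\tau_+/2$. Then

$$\tau-\tfrac\eta2\tau_+\ge\tau^\flat+\alpha_1\tau_11_{|y|\ge Y},$$

and $J$ of the right side is nonnegative on every ray. Hence $J_\tau\ge\frac\eta2J_{\tau_+}$, and

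$$\sigma':=S_t\tau+\eta w1_{|y|\le t}\ge c\eta w,$$

with $c$ independent of $t$ and $\delta'$.

Writing the exponential as $\pi E$ shows that $A(w1_{|y|\le t})$ is the image under $\pi$ of an element of norm $O(t)$. So, for small $t$, lemma 5 gives

$$A\sigma'=\mathrm{const}+p^2\Big(\hat g_*+\eta\hat g_\infty+\sum_i\alpha_i\hat g_i\Big)+\pi(\tau'',G''),\qquad\|(\tau'',G'')\|\le2\eta\delta'.$$

Put $\sigma:=\sigma'-Q_1\tau''$. This removes the term $\hat\tau''$ and changes $\sigma'$ by at most $C\eta\delta'w$. The additional multiple of $p^2$ is $G''-Q_3\tau''$, whose norm is at most $C\eta\delta'$. If $\delta'$ was chosen small enough, all the assertions hold. ■

It remains to absorb the nonlinear terms.

**Theorem 3: Realization on a Polytope**
*Let $\Theta\subset\mathbb R^d$ be a convex polytope with nonempty interior and opposite vertices $v_\pm$, and let $Z$ be admissible. Let $\varphi$ be any prior on $Z\cup\{v_+,v_-\}$ with $\varphi(\{v_\pm\})>1/e$, and let $n\in\mathbb N$. Then there is a steep, infinitely divisible exponential family with $\Theta$ in the interior of $\mathcal N$ such that, at sample size $n$, the following holds.*

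1. *$\varphi$ is the only optimal prior on $\Theta$.*
2. *The set of maximum points of $\kappa$ on $\Theta$ is exactly $Z\cup\{v_+,v_-\}$.*

**Proof:** Consider the carrier $\rho=\delta_0+\sigma$, with $\sigma$ small in $X$, and put $L:=1+\hat\sigma$. The function $b_\sigma:=u-u_0$ satisfies $b_0=0$ and $\sup|b_\sigma-b_{\sigma'}|\le C\|\sigma-\sigma'\|$. For any real $a$, inserting the power series of $L\log L$ into (2) gives

$$L\cdot(\kappa-a+b_\sigma(0))=A\sigma-a-\widehat{N(\sigma,a)},\tag{10}$$

where

$$N(\sigma,a):=(b_\sigma-b_\sigma(0)+a)\sigma+\sum_{j\ge2}\frac{(-1)^j\sigma^{*j}}{j(j-1)}.$$

Since $w*w\le Cw$, the map $N$ takes values in $X$. It vanishes at the origin, and it has Lipschitz constant $O(r)$ on the ball of small radius $r$ in $X\times\mathbb R$.

Let $\ell(\theta):=(\theta-v_-)\cdot\mathbf e/((v_+-v_-)\cdot\mathbf e)$. As $\Theta$ is a polytope, there is a $c_1>0$ with $\ell(1-\ell)\ge c_1\,\mathrm{dist}(\theta,\{v_+,v_-\})$ on $\Theta$. For $s=(s_+,s_-)\in[-1,1]^2$ and a small $\delta>0$ put

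$$G_s^*:=-\ell(1-\ell)+2\delta\,(s_+\ell+s_-(1-\ell)).$$

We apply lemma 7 to $G_s^*$ at the four corners of the square and interpolate bilinearly. This gives triples $(\sigma_s,a_s,G_s)$, continuous in $s$, such that $\sigma_s\ge cw$, $\ A\sigma_s=a_s+p^2G_s$, and $G_s-G_s^*$ is $\delta$-small.

For small $\varepsilon$, the contraction principle solves

$$(\sigma,a)=\varepsilon(\sigma_s,a_s)+(Q_1,Q_2)N(\sigma,a).$$

The solution depends continuously on $s$, and $\|N(\sigma,a)\|=O(\varepsilon^2)$. In particular $\sigma>0$, so $\rho$ is a carrier. The right side of (10) now equals $\varepsilon p^2G$, where

$$G:=G_s+\varepsilon^{-1}Q_3N(\sigma,a).$$

For small $\varepsilon$ the function $G-G_s^*$ is $3\delta/2$-small. So $G(v_\pm)$ has the sign of $s_\pm$ whenever $|s_\pm|=1$. By the Poincaré–Miranda theorem there is an $s$ with $G(v_+)=G(v_-)=0$.

Fix this $s$. For $\theta\in\Theta$ let $v$ be the nearer of $v_+$ and $v_-$. Then

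$$G(\theta)\le G_s^*(\theta)-G_s^*(v)+2\delta|\theta-v|\le-(c_1-C\delta)|\theta-v|,$$

where $C$ depends only on $\ell$. We choose $\delta$ at the outset so that $C\delta<c_1$. Then (10) shows that $\kappa\le a-b_\sigma(0)$ on $\Theta$, with equality exactly on $Z\cup\{v_+,v_-\}$.

Finally $\psi=\log L=\hat\nu$, where $\nu:=\sum_{j\ge1}(-1)^{j-1}\sigma^{*j}/j\asymp\varepsilon w$. So the family is compound Poisson. By lemma 4 and Fatou's lemma, $\mathcal N$ is the closed ball of radius $R$ and the family is steep. Lemma 1 completes the proof. ■

For $d=1$ this gives a characterization.

**Corollary 1:** *Let $\varphi$ be a prior on $[-1,1]$ with both end masses greater than $1/e$. It is optimal for some exponential family with $[-1,1]$ in the interior of $\mathcal N$ if and only if its support is finite.*

**Proof:** Finite subsets of $(-1,1)$ are admissible, so theorem 3 gives sufficiency. Necessity is the classical argument. For $\theta>1$ interior to $\mathcal N$ we have $\kappa'(\theta)=\mathrm{Cov}_\theta(T,\theta T-u(T))>0$, because $u'\le1$. So the analytic function $\kappa$ is not constant, and it has finitely many maximum points on $[-1,1]$. ■

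Other inverse results are known in information theory. An input distribution can be made optimal for a given channel by choosing a suitable input cost, see [GRV03]. G. Kumar and A. Manolakos [KM12] give sufficient conditions for a finite probability vector to achieve the capacity of some unrestricted discrete channel. In our setting there is no cost function, and a single carrier determines all the laws $P_\theta$ at once.

## 4 Examples

We illustrate the theorems by some priors which they make exactly optimal. The first is

$$\varphi=0.37\,\delta_{-1}+0.62\,\delta_1+0.01\cdot\tfrac34(1-\theta^2)\,d\theta.$$

Since $1/e<0.37$ and $e^{-1/2}<0.62$, theorems 1 and 2 both apply. At the chosen sample size $n$, every member of the family has the same distance from the optimal mixture, and the optimal prior has full support. At every larger sample size the optimal prior is purely atomic. So more data can reduce the number of maximum points of $\kappa$, in contrast to the examples in [KS97].

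In theorem 1 the density may be replaced by a Cantor distribution, or by atoms at all rational points. It may also be replaced by any finite number of atoms, and then theorem 3 provides a family with $[-1,1]$ interior to $\mathcal N$. The capacity of that family is $a-b_\sigma(0)=O(\varepsilon)$. Hence the number of atoms of an optimal prior admits no upper bound in terms of a bound on the capacity.

Next take the square $\Theta=[-1,1]^2$, with $v_\pm=\pm(1,1)$ and $p(\theta)=|\theta|^2-1/4$. For any distribution $\lambda$ on the circle $Z$, theorem 3 applies to

$$\varphi=0.4\,\delta_{v_+}+0.4\,\delta_{v_-}+0.2\,\lambda.$$

The support of an optimal prior can therefore have any Hausdorff dimension between $0$ and $1$, although $\kappa$ is analytic in a neighborhood of the square. Suppose that the support of $\lambda$ is a Cantor set. A connected group of symmetries of the experiment would preserve the unique optimal prior, and so would fix every point of this set. Thus no continuous symmetry accounts for the failure of discreteness. In dimension $d$, a sphere gives all Hausdorff dimensions up to $d-1$.

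These families are constructed for the purpose, and they have small capacity. The results make no assertion about a fixed classical family, and they do not exclude that finite support is the typical case. The two heavy atoms are a sufficient condition, sharp in the sense of theorem 1, but they are not necessary for an individual prior. Which priors with lighter end points can be optimal remains open.

## References

[AH19] B. Arras and C. Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment.* Springer, Cham, 2019.

[BBM89] J.O. Berger, J.M. Bernardo and M. Mendoza. On priors that maximize expected information. In: *Recent Developments in Statistics and Their Applications*, J.P. Klein and J.C. Lee, eds., 1989.

[CHK05] T.H. Chan, S. Hranilovic and F.R. Kschischang. Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs. *IEEE Trans. Inform. Theory*, 51:2073–2088, 2005.

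[DGPS19] A. Dytso, M. Goldenbaum, H.V. Poor and S. Shamai. Amplitude constrained MIMO channels: properties of optimal input distributions and bounds on the capacity. *Entropy*, 21:200, 2019.

[FBZ26] A. Favano, M. Baniasadi, I. Zieder, L. Barletta and A. Dytso. The binomial channel: on capacity, optimal inputs, and beta-binomial approximation. *Preprint*, arXiv:2607.02683, 2026.

[GRV03] M. Gastpar, B. Rimoldi and M. Vetterli. To code, or not to code: lossy source-channel communication revisited. *IEEE Trans. Inform. Theory*, 49:1147–1158, 2003.

[KM12] G. Kumar and A. Manolakos. No input symbol should occur more frequently than 1−1/e. *Preprint*, arXiv:1201.6425, 2012.

[KS97] J. Krob and H.R. Scholl. A minimax result for the Kullback Leibler Bayes risk. *Preprint, University of Kaiserslautern*, 1997.

[Lin56] D.V. Lindley. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 27:986–1005, 1956.

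[Maj88] E.E. Majani. *A Model for the Study of Very Noisy Channels, and Applications.* PhD thesis, California Institute of Technology, 1988.

[MTAM18] H.H. Mattingly, M.K. Transtrum, M.C. Abbott and B.B. Machta. Maximizing the information learned from finite data selects a simple model. *Proc. Natl. Acad. Sci. USA*, 115:1760–1765, 2018.

[SB95] S. Shamai and I. Bar-David. The capacity of average and peak-power-limited quadrature Gaussian channels. *IEEE Trans. Inform. Theory*, 41:1060–1071, 1995.

[SF04] N. Shulman and M. Feder. The uniform distribution as a universal prior. *IEEE Trans. Inform. Theory*, 50:1356–1362, 2004.

[Smi71] J.G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18:203–219, 1971.

[Zha94] Z. Zhang. *Discrete Noninformative Priors.* PhD thesis, Yale University, 1994.
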